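\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\tG}{\tilde{G}}

\title{A Short Proof of the Experimental Design Guarantee\\ for Misspecified Dynamical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

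\begin{document}
\maketitle

\begin{abstract}
Experiments for correcting a misspecified dynamical model have to be planned along the trajectories of that same model. Shulkind, Horesh and Avron bounded the resulting error in the information gain, and deduced that greedy planning is near optimal.

We prove their bound by applying Hadamard's determinant inequality to the quotient of two covariance matrices. The proof does not locate the eigenvalues of the quotient, and it needs no smallness assumption. It also improves the bound: for $\tK$ readings in dimension $d$, the factor $(d\tK)^{3/2}$ multiplying the kernel error becomes $\tK^{1/2}$. The improved bound is optimal to within a factor of two. We include a complete derivation of the greedy guarantee.
\end{abstract}

\noindent\textbf{Key words.} Model Misspecification, Experimental Design, Gaussian Processes, Hadamard's Inequality, Submodularity.

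\smallskip
\noindent\textbf{AMS subject classifications.} 62K05, 15A45, 60G15

\section{Introduction}
A differential equation derived from first principles usually omits some weak effects. One remedy is to represent the omitted term by a Gaussian Process (GP) \cite{KO} and learn it from a few observed trajectories. How much an experiment teaches depends on where its trajectory goes, and this depends in turn on the term being learned.

Shulkind, Horesh and Avron \cite{SHA} resolve this circularity by scoring each design on the trajectories of the uncorrected model. Their central theorem \cite[\S4.2]{SHA} bounds the difference between this proxy score and the true one. Their guarantee for greedy design \cite[\S4.3]{SHA} then follows by submodularity. They reduce the central theorem to an estimate for $\det(\bA^{-1}\bB)$, where $\bA$ and $\bB$ are covariance matrices with nearby entries. Several approaches to such an estimate are available:
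\begin{itemize}
\item The proof in \cite{SHA} bounds each entry of $\bA^{-1}(\bB-\bA)$ through a comparison of matrix norms, sums along rows, and encloses the eigenvalues of $\bA^{-1}\bB$ from both sides by Gershgorin's theorem.
\item One can bound the eigenvalues of the normalized perturbation using the spectral norm of $\bB-\bA$, or equivalently compare $\bB$ with multiples of $\bA$ in the semidefinite order. See \cite{IR} for normwise determinant bounds, and \cite[Lemma 3.2]{YS} for a recent eigenvalue argument in sensor placement.
\item One can differentiate $\log\det$ along the segment from $\bA$ to $\bB$, and apply the mean value theorem and von Neumann's trace inequality, as in \cite[Lemma 6.7]{Z}.
\end{itemize}
The last two approaches can already be used to shorten the original proof, but they still pass through the spectrum of the perturbation.

In this study we use only the lengths of columns. Every column of $\bA^{-1}\bB$ is close to a unit vector, so Hadamard's inequality \cite{H} bounds the determinant from above. No lower estimate is needed, because $\bA$ and $\bB$ can be exchanged. The resulting bound is stronger than the original one, and it is finite for every size of the kernel error.

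The closest precedent we know for this step is due to Brent, Osborn and Smith \cite[Theorem 3]{BOS}, who apply Hadamard's inequality to the columns of an entrywise perturbation of the identity. Preconditioning and Hadamard's inequality are also used to enclose determinants of interval matrices \cite{HHM}. Our contribution is the observation that this device, used symmetrically, replaces the whole perturbation analysis of \cite{SHA} and gives the correct order of the error. The passage from there to the greedy guarantee uses the entropy argument of Krause and Guestrin \cite{KG}, also found in \cite{SHA}, and the recursion of Nemhauser, Wolsey and Fisher \cite{NWF}; see \cite{HMS} for a recent treatment through volumes. We claim no novelty for these two steps, and we prove them to keep the account complete.

\paragraph{Study structure} Sections \ref{sec:problem} and \ref{sec:gp} recall the setting of \cite{SHA}. Section \ref{sec:design} proves the proxy bound and the greedy guarantee. Section \ref{sec:example} shows that the proxy bound is nearly attained, and Section \ref{sec:conclusions} concludes.

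\section{Problem Formulation}\label{sec:problem}
The true system and its known approximation are
\[
\frac{d}{dt}\by(t)=\mathbf{G}(\by(t))+\bF(\by(t)),
\qquad
\frac{d}{dt}\by_G(t)=\mathbf{G}(\by_G(t)),
\]
where the correction $\bF$ is unknown. Both systems evolve in a bounded domain $\mathcal{D}\subseteq\mathbb{R}^d$. Throughout, $\|\cdot\|$ is the Euclidean length of a vector and $\be_j$ is the $j$th coordinate vector.

\subsection{Initial Conditions}
We are given a finite set $\Y$ of admissible initial states and a budget $1\le K\le|\Y|$. A \emph{design} is a subset $\Y_0\subseteq\Y$ with at most $K$ elements. Each element starts one experiment, observed at times $t_1,\dots,t_T$. A design therefore yields $N=|\Y_0|T$ readings, and $N\le\tK\equiv KT$.

\subsection{An Observation Model}
Number the pairs (initial state, observation time) from $1$ to $N$. Let $\Y_m=(\by^1,\dots,\by^N)$ be the corresponding states of the true system, and $\Y_g=(\bz^1,\dots,\bz^N)$ those of the approximate system. A reading at a state $\by$ is
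\[
\tilde{\bF}(\by)=\bF(\by)+\boldsymbol{\epsilon},
\qquad \boldsymbol{\epsilon}\sim\mathcal{N}(0,\bS_\epsilon),
\]
with noise drawn independently for each reading and independently of $\bF$. The matrix $\bS_\epsilon$ is positive definite, and we write $\sigma\equiv\sigma_{\min}(\bS_\epsilon)>0$ for its least eigenvalue.

\section{Correction Model}\label{sec:gp}
Under the prior, the $d$ components of $\bF$ are independent centered GPs on $\mathcal{D}$ with a common kernel $k(\by,\by')=\sum_j\phi_j(\by)\phi_j(\by')$. Thus $F_i=\sum_j\theta_{ij}\phi_j$, where $\bT=(\theta_{ij})$ consists of independent standard Gaussians. All we use about $\bT$ is that it determines $\bF$ and is independent of the noise.

As in the analysis of \cite{SHA}, the lists $\Y_m$ and $\Y_g$ are treated as fixed sampling locations for this prior. Put $\bK_m=[k(\by^i,\by^j)]_{i,j}$ and $\bK_g=[k(\bz^i,\bz^j)]_{i,j}$. Stacked by component, the readings $\tilde{\bF}(\Y_m)$ and $\tilde{\bF}(\Y_g)$ are Gaussian vectors in $\mathbb{R}^{dN}$ with covariances
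\begin{equation}\label{eq:cov}
\bS_m=\bI_d\otimes\bK_m+\bS_\epsilon\otimes\bI_N,
\qquad
\bS_g=\bI_d\otimes\bK_g+\bS_\epsilon\otimes\bI_N .
\end{equation}
Let $\bA$ be either of these. Kernel matrices are positive semidefinite, so $\|\bv\|\,\|\bA\bv\|\ge\bv^\top\bA\bv\ge\sigma\|\bv\|^2$ for all $\bv$. Hence $\bA$ is positive definite and
\begin{equation}\label{eq:floor}
\|\bA^{-1}\bv\|\le\|\bv\|/\sigma\qquad\text{for all }\bv\in\mathbb{R}^{dN}.
\end{equation}

\section{Experimental Design}\label{sec:design}
We first define the true and proxy utilities, then compare them, and finally analyze greedy maximization of the proxy.

\subsection{D-Bayes Optimality}
The utility of a design and its proxy are the mutual informations
\[
G(\Y_0)\equiv I(\bT;\tilde{\bF}(\Y_m)),
\qquad
\tG(\Y_0)\equiv I(\bT;\tilde{\bF}(\Y_g)).
\]
Both vanish on the empty design. Given $\bT$, only the noise is random, so each utility equals the differential entropy of its readings minus $N H(\boldsymbol{\epsilon})$. The Gaussian entropy formula\footnote{A Gaussian vector with covariance $\bS$ has entropy $\frac12\log\det(2\pi e\bS)$. Beyond this we use only the chain rule and the fact that conditioning does not increase entropy \cite[Chapter 8]{CT}.} gives
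\begin{equation}\label{eq:diff}
\tG(\Y_0)-G(\Y_0)=\frac12\log\frac{\det\bS_g}{\det\bS_m}.
\end{equation}

\subsection{Output Trajectory Proxy}
Hadamard's inequality states that every real square matrix $\bC$ satisfies
\begin{equation}\label{eq:had}
|\det\bC|\le\prod_j\|\bC\be_j\|.
\end{equation}
To see this, replace each column by its component orthogonal to the preceding ones. This preserves the determinant and lengthens no column, and for orthogonal columns \eqref{eq:had} is an equality.

\begin{theorem}\label{thm:proxy}
Suppose that a design $\Y_0$ satisfies
\begin{equation}\label{eq:hyp}
|k(\by^i,\by^j)-k(\bz^i,\bz^j)|\le\delta\qquad\text{for all }i,j.
\end{equation}
Then
\begin{equation}\label{eq:bound}
|\tG(\Y_0)-G(\Y_0)|\le\eta\equiv\frac{d\tK}{2}\log\Bigl(1+\frac{\delta\sqrt{\tK}}{\sigma}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bA,\bB$ be $\bS_m,\bS_g$ in either order. By \eqref{eq:cov} and \eqref{eq:hyp}, a column of $\bB-\bA$ has at most $\tK$ nonzero entries, each of modulus at most $\delta$, so its length is at most $\delta\sqrt{\tK}$. By \eqref{eq:had} and \eqref{eq:floor},
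\[
\frac{\det\bB}{\det\bA}=\det(\bA^{-1}\bB)
\le\prod_{j=1}^{dN}\bigl\|\be_j+\bA^{-1}(\bB-\bA)\be_j\bigr\|
\le\Bigl(1+\frac{\delta\sqrt{\tK}}{\sigma}\Bigr)^{d\tK}.
\]
Take logarithms for both orders and use \eqref{eq:diff}.
\end{proof}

Since $\sqrt{\tK}\le(d\tK)^{3/2}$ and $\log(1+x)\le-\log(1-x)$ for $0\le x<1$, we obtain
\[
|\tG(\Y_0)-G(\Y_0)|\le\eta\le2\eta\le-d\tK\log\Bigl(1-\frac{\delta(d\tK)^{3/2}}{\sigma_{\min}(\bS_\epsilon)}\Bigr),
\]
where the right side is read as $+\infty$ if the argument of the logarithm is not positive. This is the theorem of \cite[\S4.2]{SHA}. The entropy formula used there omits the factor $\frac12$, which doubles both utilities; the inequality for $2\eta$ covers that normalization as well.

The two corollaries in \cite{SHA} improve in the same way.

\begin{corollary}
Suppose that $\|\by^j-\bz^j\|\le\Delta$ for all $j$. Then \eqref{eq:bound} holds
\begin{enumerate}
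\item with $\delta=2L\Delta$, if $k(\by,\by')=\kappa(\|\by-\by'\|)$ for an $L$-Lipschitz function $\kappa$;
\item with $\delta=2pR\Delta(1+R^2)^{p-1}$, if $k(\by,\by')=(1+\langle\by,\by'\rangle)^p$ for an integer $p\ge1$, where $R=\sup_{\by\in\mathcal{D}}\|\by\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replace $\by^i,\by^j$ by $\bz^i,\bz^j$ one at a time. Their distance changes by at most $2\Delta$, and their inner product by at most $2R\Delta$. The function $(1+s)^p$ is $p(1+R^2)^{p-1}$-Lipschitz on $[-R^2,R^2]$. Hence \eqref{eq:hyp} holds in both cases.
\end{proof}

\subsection{Near Optimal Solution}
The definition of $\tG$ makes sense for every $\cS\subseteq\Y$. For $\bx\in\Y\setminus\cS$, write
\[
g(\bx\mid\cS)\equiv\tG(\cS\cup\{\bx\})-\tG(\cS).
\]
The next lemma says that $\tG$ is submodular and monotone.

\begin{lemma}\label{lem:gain}
If $\cS\subseteq\cS'\subseteq\Y$ and $\bx\in\Y\setminus\cS'$, then $g(\bx\mid\cS)\ge g(\bx\mid\cS')\ge0$.
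\end{lemma}

\begin{proof}
Let $\bZ_\cS$ denote the readings along the approximate trajectories that start in $\cS$, and put $h=TH(\boldsymbol{\epsilon})$. Then $\tG(\cS)=H(\bZ_\cS)-|\cS|h$, so $g(\bx\mid\cS)=H(\bZ_\bx\mid\bZ_\cS)-h$ by the chain rule. Both claims follow from
\[
H(\bZ_\bx\mid\bZ_\cS)\ge H(\bZ_\bx\mid\bZ_{\cS'})\ge H(\bZ_\bx\mid\bZ_{\cS'},\bT)=h.
\]
The equality holds because $\bZ_\bx$ is a function of $\bT$ plus noise independent of $(\bZ_{\cS'},\bT)$.
\end{proof}

The greedy algorithm starts from $\cS_0=\emptyset$. For $i=0,\dots,K-1$ it forms $\cS_{i+1}$ by adding to $\cS_i$ an element $\bx\in\Y\setminus\cS_i$ that maximizes $g(\bx\mid\cS_i)$. Let $\Y_0^\star$ be a design that maximizes the true utility $G$.

\begin{theorem}\label{thm:greedy}
If \eqref{eq:hyp} holds for the two designs $\cS_K$ and $\Y_0^\star$, then
\[
G(\cS_K)\ge(1-e^{-1})\bigl(G(\Y_0^\star)-3\eta\bigr).
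\]
\end{theorem}

\begin{proof}
Put $r_i=\tG(\Y_0^\star)-\tG(\cS_i)$. For $i<K$, add the elements of $\Y_0^\star\setminus\cS_i$ to $\cS_i$ one at a time. Lemma \ref{lem:gain} and the greedy choice give
\[
r_i\le\tG(\cS_i\cup\Y_0^\star)-\tG(\cS_i)
\le\sum_{\bx\in\Y_0^\star\setminus\cS_i}g(\bx\mid\cS_i)
\le K(r_i-r_{i+1}).
\]
Since $r_0=\tG(\Y_0^\star)\ge0$, it follows that $r_K\le(1-1/K)^Kr_0\le e^{-1}r_0$. Applying Theorem \ref{thm:proxy} to each of the two designs,
\[
G(\cS_K)+\eta\ge\tG(\cS_K)\ge(1-e^{-1})\tG(\Y_0^\star)\ge(1-e^{-1})\bigl(G(\Y_0^\star)-\eta\bigr).
\]
The claim follows because $\eta\le2(1-e^{-1})\eta$.
\end{proof}

With $c=\sqrt{\tK}/\sigma$ we have $-3\eta\ge\frac32d\tK\log(1-c\delta)$ whenever $c\delta<1$. Theorem \ref{thm:greedy} therefore contains the final theorem of \cite[\S4.3]{SHA}, in which the error term is $O(\log(1-\mathrm{const}\cdot\delta))$.

\section{An Extremal Example}\label{sec:example}
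We now show that little is lost in Theorem \ref{thm:proxy}. The proofs above do not depend on this section. Fix $d\ge1$ and $\delta,\sigma>0$, take $\bS_\epsilon=\sigma\bI_d$, and let $N=KT\ge2$ be a power of two.

Let $\mathbf{W}$ be Sylvester's Hadamard matrix of order $N$, a Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. (Skew-Hadamard matrices play a similar extremal role in \cite{BOS}.) The matrix $\mathbf{W}$ is symmetric, has entries $\pm1$ and trace zero, and satisfies $\mathbf{W}^2=N\bI$. Its eigenvalues are therefore $\pm\sqrt N$, each with multiplicity $N/2$. Let $\mathbf{P}$ be the orthogonal projector onto the negative eigenspace. For $M\ge\delta\sqrt N$, the matrices
\[
\bK_g=M\mathbf{P},\qquad\bK_m=M\mathbf{P}+\delta\mathbf{W}
\]
are positive semidefinite, and their entries differ by $\pm\delta$.

These matrices occur in the model. Take the constant field $\mathbf{G}=\be_1$, the true correction $a\be_1$ with $0<a<1/T$, the times $t_i=i$, and the initial states $0,T\be_1,\dots,(K-1)T\be_1$. The $2N$ points $\by^j,\bz^j$ then have distinct first coordinates. Choose a feature map $\boldsymbol{\phi}$ into $\mathbb{R}^N$, continuous and piecewise linear in the first coordinate, with $\boldsymbol{\phi}(\by^j)=\bK_m^{1/2}\be_j$ and $\boldsymbol{\phi}(\bz^j)=\bK_g^{1/2}\be_j$. The kernel $\langle\boldsymbol{\phi}(\by),\boldsymbol{\phi}(\by')\rangle$ produces $\bK_m$ and $\bK_g$.

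Evaluating \eqref{eq:diff} on the two eigenspaces of $\mathbf{W}$ gives
\[
G(\Y_0)-\tG(\Y_0)=\frac{dN}{4}\left[\log\Bigl(1+\frac{\delta\sqrt N}{\sigma}\Bigr)+\log\Bigl(1-\frac{\delta\sqrt N}{M+\sigma}\Bigr)\right],
\]
which tends to $\eta/2$ as $M\to\infty$. For these parameters, hypothesis \eqref{eq:hyp} alone thus implies no bound smaller than $\eta/2$.

\section{Conclusions and Future Extensions}\label{sec:conclusions}
The proxy bound of Shulkind, Horesh and Avron follows from the fact that a volume is at most the product of its edge lengths. This argument also determines the worst-case error to within a factor of two when $\tK\ge2$ is a power of two. We have not determined the best constant. Our example uses a specially built kernel of large variance, so smaller bounds may hold for a fixed smooth kernel.

\end{document}
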